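\documentclass[conference,10pt]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{amsthm}
\usepackage{mathtools}

\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\cB}{\mathcal{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\dd}{\,\mathrm{d}}

\numberwithin{equation}{section}

\begin{document}

\title{A Direct Proof of Hockey-Stick Contraction under
$(\varepsilon,\delta)$-Local Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Strong data-processing inequalities (SDPI) quantify how much harder two
distributions become to tell apart once a private mechanism has acted on
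them. Nuradha, George, and Hirche proved a non-linear SDPI for the
hockey-stick divergence that holds for every $(\varepsilon,\delta)$-locally
differentially private (LDP) mechanism. Their proof builds a linear SDPI
from earlier results and applies it at an input-dependent order. In this
work, we prove the same inequality, for all parameters and on arbitrary
measurable spaces, in a few lines from the definitions. We fix one output
event and use only the smallest and largest probability that the mechanism
can give it. The linear SDPI becomes a corollary, and the proof exhibits
mechanisms that attain the non-linear bound for every pair of inputs.
\end{abstract}

\section{Introduction}

Local differential privacy (LDP) protects individuals by randomizing each
record before anyone else sees it. This randomization has a statistical
cost, which is commonly measured by the contraction of a divergence between
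two candidate input distributions~\cite{DJW13,KOV14}. The hockey-stick
divergence $E_\gamma$ is a natural choice, since $(\varepsilon,\delta)$-LDP
is itself a contraction property of $E_{e^\varepsilon}$~\cite{AAC21}.

For $\delta=0$, linear and non-linear strong data-processing inequalities
(SDPI) for $E_\gamma$ were obtained in~\cite{ZA23,ZADC24}. Nuradha, George,
and Hirche extended both to all $\delta\in[0,1]$, and their main
theorem~\cite[Theorem~1]{NGH26} is the non-linear one. Its quantum
version~\cite[Theorem~1]{NGH25} is proved by the same route, which passes
through contraction coefficients and hockey-stick divergences of three
different orders. Other proofs of the linear inequality appear
in~\cite{WDH25} and~\cite[Theorem~11]{SW26}. We know of no other route to
the non-linear inequality for $\delta>0$.

In this work, we give a direct proof. Section~\ref{sec:prelim} fixes
notation and describes the existing argument. In
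Section~\ref{sec:contraction}, we prove the non-linear SDPI
(Theorem~\ref{thm:main}) using only the definitions and an exchange of two
integrals. We then deduce the linear SDPI (Corollary~\ref{cor:linear}) and
observe that the proof also covers quantum channels. In
Section~\ref{sec:achievability}, we read off from the proof two binary
mechanisms, one of which always attains the bound
(Proposition~\ref{prop:tight}).

\section{Preliminaries and Notation}\label{sec:prelim}

Throughout, $\cX$ and $\cY$ are arbitrary measurable spaces, and $\cP(\cX)$
is the set of probability measures on $\cX$. A mechanism $A:\cX\to\cY$ is a
Markov kernel. It gives a measurable set $\cB\subseteq\cY$ probability
$A(\cB|x)$ on input $x$, and probability
$A(P)(\cB)\coloneqq\int A(\cB|x)\dd P(x)$ on input distribution $P$.

For $\gamma\geq1$, the hockey-stick divergence of order $\gamma$ is
\begin{equation}\label{eq:HS}
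  E_\gamma(P\Vert Q)\coloneqq
  \sup_{\cS}\,\bigl\{P(\cS)-\gamma Q(\cS)\bigr\},
\end{equation}
with $\cS$ ranging over measurable sets. Its value lies in $[0,1]$, because
$\cS=\emptyset$ is allowed.

\begin{definition}[Local Differential Privacy]
Let $\varepsilon\geq0$ and $\delta\in[0,1]$. We call $A$ an
$(\varepsilon,\delta)$-LDP mechanism when
\begin{equation}\label{eq:LDP}
  A(\cB|x)\leq e^\varepsilon A(\cB|x')+\delta
\end{equation}
holds for every measurable $\cB\subseteq\cY$ and every $x,x'\in\cX$.
\end{definition}

We write $p\coloneqq(1-\delta)/(e^\varepsilon+1)\in[0,\tfrac12]$, so that
\begin{equation}\label{eq:p}
  \delta+(e^\varepsilon-1)p
  =\frac{e^\varepsilon+2\delta-1}{e^\varepsilon+1}.
\end{equation}

\subsection{Previous results}

We recall the ingredients of the existing proof for comparison only. None
of them is used in our proofs. Let $\eta_\gamma(A)$ be the least constant
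such that
$E_\gamma(A(P)\Vert A(Q))\leq\eta_\gamma(A)E_\gamma(P\Vert Q)$ for all
$P,Q$. The argument of~\cite{NGH26} combines four facts.
\begin{enumerate}
\item[(a)] Privacy extends from points to distributions:
$E_{e^\varepsilon}(A(P)\Vert A(Q))\leq\delta$~\cite[Theorem~1]{AAC21}.
\item[(b)] Two orders $1\leq\beta\leq\beta'$ can be
compared~\cite[Proposition~1]{ZADC24}: if $E_{\beta'}(P\Vert Q)$ and
$E_{\beta'}(Q\Vert P)$ are at most $\delta$, then
\[
  E_\beta(P\Vert Q)\leq\frac{\beta'-\beta+\delta(\beta+1)}{\beta'+1}.
\]
\item[(c)] The contraction coefficient has the two-point form
$\eta_\beta(A)=\sup_{x,x'}E_\beta(A(\cdot|x)\Vert A(\cdot|x'))$
\cite[Theorem~2]{ADC20}.
\item[(d)] With $t=E_\gamma(P\Vert Q)>0$ and $\beta=1+(\gamma-1)/t$, one
has $E_\gamma(A(P)\Vert A(Q))\leq\eta_\beta(A)\,t$~\cite{BBGG19}. This is
shown by normalizing the positive and negative parts of $P-\gamma Q$ into
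two new distributions (see also~\cite[Lemma~1]{NGH25}).
\end{enumerate}
Facts (a)--(c) and monotonicity in the order give a linear SDPI, with the
regimes $\beta\leq e^\varepsilon$ and $\beta\geq e^\varepsilon$ treated
separately. Substituting it into (d) gives the non-linear SDPI.

\section{Contraction of Hockey-Stick Divergences}\label{sec:contraction}

This section contains the direct proof and its first consequences. The
statement below is~\cite[Theorem~1]{NGH26}.

\begin{theorem}[Non-Linear SDPI]\label{thm:main}
Suppose that $A:\cX\to\cY$ is $(\varepsilon,\delta)$-LDP, $\gamma\geq1$,
and $P,Q\in\cP(\cX)$. With $t\coloneqq E_\gamma(P\Vert Q)$,
\begin{multline}\label{eq:main}
  E_\gamma(A(P)\Vert A(Q))\leq\\
  \max\left\{
  \frac{(e^\varepsilon+2\delta-1)t-(\gamma-1)(1-\delta)}{e^\varepsilon+1},
  \ \delta t\right\}.
\end{multline}
\end{theorem}

\begin{proof}
Fix a measurable $\cB\subseteq\cY$, and let $m$ and $M$ be the infimum and
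supremum of $g(x)\coloneqq A(\cB|x)$. Applying~\eqref{eq:LDP} to $\cB$ and
to its complement gives
\begin{equation}\label{eq:two}
  M\leq e^\varepsilon m+\delta,\qquad
  1-m\leq e^\varepsilon(1-M)+\delta.
\end{equation}
The first inequality says that $M-m\leq\delta+(e^\varepsilon-1)m$. The sum
of the two says that $(e^\varepsilon+1)(M-m)\leq e^\varepsilon+2\delta-1$.
By~\eqref{eq:p}, we therefore have
\begin{equation}\label{eq:width}
  M-m\leq\delta+(e^\varepsilon-1)u,\qquad u\coloneqq\min\{m,p\}.
\end{equation}
Now integrate $g(x)=m+\int_m^M\mathbf{1}\{g(x)>s\}\dd s$ against $P$ and
$Q$. Using Tonelli's theorem, then~\eqref{eq:HS}, and finally $m\geq u$
and~\eqref{eq:width}, we get
\begin{align}
  &A(P)(\cB)-\gamma A(Q)(\cB)\nonumber\\
  &\ =(1-\gamma)m+\int_m^M\bigl[P(g>s)-\gamma Q(g>s)\bigr]\dd s\nonumber\\
  &\ \leq(1-\gamma)m+(M-m)\,t\label{eq:osc}\\
  &\ \leq(1-\gamma)u+\bigl(\delta+(e^\varepsilon-1)u\bigr)t
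   \eqqcolon\ell(u).\label{eq:ell}
\end{align}
Since $\ell$ is affine and $0\leq u\leq p$, this is at most
$\max\{\ell(p),\ell(0)\}$, which by~\eqref{eq:p} is the right-hand side
of~\eqref{eq:main}. Taking the supremum over $\cB$ finishes the proof.
\end{proof}

\begin{remark}[Relation to earlier arguments]
Both ingredients have precedents. The constraints~\eqref{eq:two} describe
the hypothesis-testing region of differential privacy~\cite{WZ10,KOV17}.
They also drive the proofs of (b) in~\cite[Proposition~1]{NGH25} and of the
linear SDPI in~\cite{WDH25,SW26}. Step~\eqref{eq:osc} is the classical
oscillation estimate associated with Dobrushin's coefficient~\cite{Dob56},
with the extra term $(1-\gamma)m$ arising because $P-\gamma Q$ has total
mass $1-\gamma$. It can be seen as a one-event form of (d). The same
expression, with trace distance in place of $t$, occurs in the quantum
privacy criterion of Guan, Fang, Huang, and
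Ying~\cite[Theorem~4.1]{GFHY23}.

The simplification comes from joining the two through~\eqref{eq:width},
which involves none of $\gamma$, $P$, and $Q$. The proof then stays at the
single order $\gamma$. It needs no contraction coefficient, no
decomposition of $P-\gamma Q$, and no comparison between orders. It also
has no parameter regimes, and it covers $t=0$ and $\varepsilon=0$ without
separate treatment.
\end{remark}

The linear SDPI of~\cite[Proposition~2]{NGH26}, which was the main input to
the original proof, now follows from the theorem.

\begin{corollary}[Linear SDPI]\label{cor:linear}
Every $(\varepsilon,\delta)$-LDP mechanism $A$ satisfies, for all
$\gamma\geq1$,
\begin{equation}
  \eta_\gamma(A)\leq\max\left\{
  \frac{e^\varepsilon-\gamma+\delta(\gamma+1)}{e^\varepsilon+1},
  \ \delta\right\}.
\end{equation}
\end{corollary}

\begin{proof}
As $t\leq1$, the bound~\eqref{eq:main} remains valid when the subtracted
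term $(\gamma-1)(1-\delta)$ is multiplied by $t$. The numerator then equals
$(e^\varepsilon-\gamma+\delta(\gamma+1))\,t$.
\end{proof}

\begin{remark}[Quantum channels]
The same proof gives~\cite[Theorem~1]{NGH25}. For finite-dimensional
states, $E_\gamma(\rho\Vert\sigma)
=\max_{0\leq\Lambda\leq I}\Tr[\Lambda(\rho-\gamma\sigma)]$. A channel
$\mathcal{N}$ is $(\varepsilon,\delta)$-private if
$\Tr[\Lambda\mathcal{N}(\omega)]\leq
e^\varepsilon\Tr[\Lambda\mathcal{N}(\omega')]+\delta$ for all such
$\Lambda$ and all states $\omega,\omega'$. Fix $\Lambda$ and replace $g$ by
$G=\mathcal{N}^\dagger(\Lambda)$. Its extreme eigenvalues $m$ and $M$ are
the extreme values of $\Tr[\Lambda\mathcal{N}(\omega)]$, so privacy for
$\Lambda$ and $I-\Lambda$ gives~\eqref{eq:two}. Moreover,
$G=mI+\int_m^M\Pi_s\dd s$, where $\Pi_s$ projects onto the eigenspaces of
$G$ with eigenvalue above $s$. Since
$\Tr[\Pi_s(\rho-\gamma\sigma)]\leq E_\gamma(\rho\Vert\sigma)$, we
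obtain~\eqref{eq:osc}, and the rest is unchanged.
\end{remark}

\section{Achievability of the Bound}\label{sec:achievability}

We next show that the endpoints $u=0$ and $u=p$ in~\eqref{eq:ell}
correspond to actual mechanisms, namely a Z-channel and a binary symmetric
channel applied after an optimal test. This explains the two terms
in~\eqref{eq:main}.

\begin{proposition}[Achievability]\label{prop:tight}
For all $\varepsilon\geq0$, $\delta\in[0,1]$, $\gamma\geq1$, and
$P,Q\in\cP(\cX)$, some $(\varepsilon,\delta)$-LDP mechanism
$A:\cX\to\{0,1\}$ attains equality in~\eqref{eq:main}.
\end{proposition}

\begin{proof}
Let $\cS$ be the positive set of a Hahn decomposition of $P-\gamma Q$, so
that $P(\cS)-\gamma Q(\cS)=t$. For $u\in\{0,p\}$, define
\[
  A_u(\{1\}|x)\coloneqq
  \begin{cases}
    e^\varepsilon u+\delta, & x\in\cS,\\
    u, & x\notin\cS.
  \end{cases}
\]
Under $A_0$, the probability of any event varies with $x$ by at most
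$\delta$. Under $A_p$, each output has probability $p$ or $1-p$, and
$p\leq1-p=e^\varepsilon p+\delta$. Hence both mechanisms are
$(\varepsilon,\delta)$-LDP. With $\ell$ as in~\eqref{eq:ell}, we have
\[
  A_u(P)(\{1\})-\gamma A_u(Q)(\{1\})=\ell(u).
\]
One of the two therefore has output divergence at least
$\max\{\ell(p),\ell(0)\}$, and Theorem~\ref{thm:main} gives equality.
\end{proof}

\begin{remark}
Achievability by the binary symmetric channel appears
in~\cite[Theorem~2]{ZA23} for $\delta=0$, and in~\cite[Remark~2]{NGH26} for
$\delta>0$ and sufficiently large $t$. Since
\[
  \ell(p)-\ell(0)=p\,\bigl[(e^\varepsilon-1)t-(\gamma-1)\bigr],
\]
$A_p$ is optimal when $(e^\varepsilon-1)t\geq\gamma-1$, and $A_0$ covers
the remaining range. (The threshold printed in~\cite[Remark~2]{NGH26} has
denominator $e^\varepsilon+1$, which should read $e^\varepsilon-1$.) Both
channels arise by merging outputs of the four-output mechanism
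of~\cite{KOV17}, which is used in~\cite[Theorem~11]{SW26} to attain the
linear bound.
\end{remark}

\section{Conclusion}

We have derived the non-linear hockey-stick SDPI for
$(\varepsilon,\delta)$-LDP mechanisms from the privacy constraints on one
event and its complement. The same calculation yields the linear SDPI, the
quantum version, and an optimal mechanism for each pair of inputs. It works
because $E_\gamma$ is a supremum over single events. General
$f$-divergences involve many orders at once, and the question raised
in~\cite{NGH26} about sharp bounds for them when $\delta>0$ is not
addressed here.

\end{document}
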